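\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\wh{\widehat}
\def\pr{{\rm pr}}
\def\eff{_{\rm eff}}
\def\calM{{\cal M}}
\def\calG{{\cal G}}
\def\calT{{\cal T}}

\begin{document}

\title{A Short Proof of Rate-Free Efficiency for the Complier General Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a randomized trial with one-sided noncompliance, the complier general causal effect (CGCE) contrasts the roots of two estimating equations among compliers. Tang, Ma and Zhao showed that a cross-fitted estimator of the CGCE is efficient when its nuisance estimators are $L_2$-consistent, at any rate. We give a short proof of this theorem under explicit regularity conditions that allow vector parameters and quantiles. One elementary second moment bound yields consistency, the root-$n$ rate and the linear expansion together. Efficiency follows by tilting the observed-data law, with no projection to compute.
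\end{abstract}

\section{Introduction}\label{sec:intro}

In many randomized trials, subjects who are offered a treatment may decline it, while controls cannot obtain it. Such a trial identifies causal effects among compliers \citep{ia}. \citet{tmz} define the complier general causal effect (CGCE) through an arbitrary estimating function. Their main result, Theorem~2, says that a cross-fitted estimator of the CGCE is asymptotically linear and efficient under $L_2$-consistency of its nuisance estimators. They first analyze a simpler estimator, then derive the tangent space of a five-component likelihood, project the simpler estimator's influence function onto it, and finally analyze the cross-fitted estimator.

Several earlier results are close. Efficiency bounds for complier parameters were obtained by \citet{frolich}, \citet{hn} and \citet{xie}, and \citet{ss} studied their debiased estimation. For average effects in experiments, consistent regression adjustments are known to suffice for efficiency \citep{wager,dml}. For nonlinear equations, the general theorems of \citet{dml} and \citet{kmu} rest on entropy conditions and maximal inequalities. They need more than two moments and at least a logarithmic nuisance rate, so they do not contain the rate-free statement.

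In this paper, we prove the theorem in three steps. First, one known weight puts both estimating equations in the same form, with a mean that does not involve the fitted nuisance functions. Second, one variance bound on finite nets controls the equation over the whole parameter space. There is thus no separate consistency proof, no Taylor expansion of a fitted function, and no appeal to a maximal inequality. Third, the observed-data model is described by one equality and one inequality, and a perturbation that violates the inequality can be repaired by adding compliers. This gives efficiency without using the likelihood components.

Most ingredients are classical. The weights are those of \citet{abadie}, and the conditioning argument is the usual one for cross-fitting. Lemma~\ref{lem:net} is a finite-sample form of Lemma~3 of \citet{huber} and uses his covering idea. Lemma~\ref{lem:inv} is the standard inversion step of \citet{huber} and \citet{pp}. The model inequality is from \citet{bp} and \citet{kitagawa}, and the form of the tangent space is familiar from \citet{rrz}. Our contribution is the short route through these ideas, together with the repair argument.

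One qualification concerns the hypotheses. The Conditions C1--C8 of \citet{tmz} are stated in a separate supplement that was not available to us. We keep their model, estimator, consistency hypothesis and conclusions, but we state our own regularity conditions and have not compared the two lists. Section~\ref{sec:cond} explains what ours cover.

Sections~\ref{sec:setup} and~\ref{sec:model} describe the trial, the model and the estimand. Section~\ref{sec:eff} states the results, and Section~\ref{sec:disc} concludes. All proofs are in the Supplement at the end.

\section{Problem Setup}\label{sec:setup}

\subsection{One-sided noncompliance}

Let $X$ be a covariate vector, $Z\in\{0,1\}$ the assignment, and $W\in\{0,1\}$ the indicator of being a complier. The treatment received is $T=ZW$, and the outcome is $Y$. We observe $n$ independent copies of $O=(X,Z,T,Y)$, whose law is $P$.

\subsection{Assumptions and notation}

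The following restate Assumptions 1--4 of \citet{tmz} and are in force throughout.

\begin{assumption}\label{as:1}
There is no interference, the potential outcomes $Y_1,Y_0$ are indexed by the treatment received alone, and $Y=TY_1+(1-T)Y_0$.
\end{assumption}

\begin{assumption}\label{as:2}
Given $X$, the assignment $Z$ is independent of $(W,Y_1,Y_0)$.
\end{assumption}

Write $p=p(X)=\pr(Z=1\mid X)\in(0,1)$, which is known, and $q=q(X)=\pr(W=1\mid X)$. The symbol $Pf$ denotes integration over $O$ with any fitted function held fixed. Suprema are assumed measurable. Put
\[
H=\frac{Z-p}{p(1-p)},\qquad D_1=T,\qquad D_0=T-1 .
\]
The weight $H$ contrasts the two arms:
\begin{equation}\label{eq:H}
E(Hg\mid X)=E(g\mid Z=1,X)-E(g\mid Z=0,X).
\end{equation}

\begin{proposition}\label{pro:id}
We have $E(H\mid X)=0$. For $k=0,1$ and any function $a$ with $HD_ka(X,Y)$ integrable,
\[
E\{HD_k\,a(X,Y)\mid X\}=E\{W a(X,Y_k)\mid X\}.
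\]
In particular, $E(HT\mid X)=q$.
\end{proposition}

\section{Model and Estimand}\label{sec:model}

Let $\calM$ be the set of laws of $O$ that can arise under Assumptions~\ref{as:1}--\ref{as:2} with the given $p$.

\begin{proposition}\label{pro:model}
A law $Q$ with $T\le Z$ belongs to $\calM$ if and only if, almost surely, $Q(Z=1\mid X)=p$ and
\begin{equation}\label{eq:ineq}
Q(T=0,\,Y\in\cdot\mid Z=1,X)\le Q(Y\in\cdot\mid Z=0,X).
\end{equation}
The set $\calM$ is convex.
\end{proposition}

Both propositions are proved in Supplement~\ref{s:props}. Given a function $u(y,\theta)\in\mathbb R^d$, the CGCE is $\tau=\tau_1-\tau_0$, where $\tau_k$ is the zero of
\[
U_k(\theta)=E\{Wu(Y_k,\theta)\},\qquad \theta\in\Theta_k\subset\mathbb R^d .
\]
Following \citet{huber}, we measure the smoothness of a family $f_\theta$ on average. We say that it has \emph{oscillation $K$ at scale $\delta$} if, for every $\theta$,
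\[
E(\omega_{\theta,\delta}+\omega_{\theta,\delta}^2)\le K\delta,
\qquad\text{where }\ \omega_{\theta,\delta}=\sup_{\|\theta'-\theta\|\le\delta}\|f_{\theta'}-f_\theta\| .
\]
Our conditions on the population are as follows.
\begin{itemize}
\item[R1.] The function $p$ is bounded away from $0$ and $1$, and $q>0$ almost surely.
\item[R2.] The set $\Theta_k$ is compact. The zero $\tau_k$ is unique and interior, and $U_k$ has an invertible derivative at $\tau_k$, denoted by $A_k^{-1}$.
\item[R3.] The families $Wu(Y_1,\theta)$ and $u(Y_0,\theta)$ are square integrable and, for some $K<\infty$, have oscillation $K$ at all scales.
\end{itemize}

\section{Efficient Estimation of CGCE}\label{sec:eff}

\subsection{Influence function}

Let $\nu_1(X)=E\{u(Y_1,\tau_1)\mid W=1,X\}$, $\nu_2(X)=E\{u(Y_0,\tau_0)\mid W=0,X\}$ and $\nu_3(X)=E\{u(Y_0,\tau_0)\mid X\}$. The nuisance functions of \citet{tmz} are $q$, $\mu_1=A_1\nu_1$, $\mu_2=A_0\nu_2$ and $\mu_3=A_0\nu_3$. Define
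\begin{gather}
m_1=(1-p)q\nu_1,\qquad m_0=-(1-p)(1-q)\nu_2-p\nu_3,\label{eq:m}\\
\psi_k=H\{D_ku(Y,\tau_k)-m_k(X)\},\qquad \phi\eff=A_0\psi_0-A_1\psi_1 .\nonumber
\end{gather}
Multiplying out recovers the function in their Proposition~4:
\begin{align*}
\phi\eff={}&-A_1u(Y,\tau_1)\frac Tp+A_0u(Y,\tau_0)\left(\frac{1-Z}{1-p}-\frac{Z-T}{p}\right)\\
&+\left\{\frac{\mu_1q}{p}+\frac{\mu_3}{1-p}+\frac{\mu_2(1-q)}{p}\right\}(Z-p).
\end{align*}

We use the framework of \citet[Section 25.3]{vdv}. Let $\calG$ consist of the bounded mean-zero $g$ such that $dP_\gamma=(1+\gamma g)\,dP$ lies in $\calM$ for all small $\gamma>0$. This path has score $g$, and $\calG$ is a convex cone because $\calM$ is convex. A function $\phi$ is the \emph{efficient influence function} (EIF) if its components lie in the closed linear span of $\calG$ in $L_2(P)$ and the derivative of $\tau$ along each path is $E(\phi g)$.

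We quote the convolution theorem in the following form \citep[Theorem 25.20 and Lemma 25.23]{vdv}. If $\phi$ is the EIF, then the limit law of every regular estimator is $N\{0,E(\phi^{\otimes2})\}$ convolved with some probability law, and an asymptotically linear estimator with influence function $\phi$ is regular. Such an estimator is called \emph{efficient}.

\begin{proposition}\label{pro:eif}
Under R1--R3, the closed linear span of $\calG$ is
\[
\calT=\{g\in L_2(P):E(g)=0,\ E(Hg\mid X)=0\},
\]
which contains every score of $\calM$ at $P$. The EIF for $\tau$ is $\phi\eff$.
\end{proposition}

\begin{remark}[Two-sided paths]\label{rem:two}
One may instead admit only paths defined for both signs of $\gamma$, as in \citet{bkrw}. Let $\pi(x,y)=\pr(W=1\mid X=x,Y_0=y)$ and $B=\{T=0,\ \pi(X,Y)=0\}$. With this convention, $\phi\eff$ is the EIF if and only if it vanishes almost surely on $B$. This holds in particular when, given $X$, the density of $Y_0$ is positive for compliers wherever it is positive for nevertakers, since then $P(B)=0$. Thus efficiency is also proved under this convention whenever it is true.
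\end{remark}

The proposition and the remark are proved in Supplement~\ref{s:eif}.

\subsection{Efficient estimator $\wh\tau$}

Split the sample into two halves. From one half, fit $\wh q(x)$ and the regressions $\wh\nu_j(x,\theta)$, $j=1,2,3$, in which $\theta$ takes the place of $\tau_k$. Substitute them into \eqref{eq:m} to obtain $\wh m_k(x,\theta)$, and put
\[
\wh\psi_k(\theta)=H\{D_ku(Y,\theta)-\wh m_k(X,\theta)\}.
\]
Let $P_N$ be the empirical law of the other half, of size $N$. Given estimates $\wh A_k$, set $\wh\mu_1=\wh A_1\wh\nu_1$ and $\wh\mu_j=\wh A_0\wh\nu_j$ for $j=2,3$. Equations (15) and (16) of \citet{tmz} then read $\wh A_kP_N\wh\psi_k(\theta)=0$, and an invertible $\wh A_k$ cancels. To accommodate discontinuous $u$, we allow any $\wh\theta_k\in\Theta_k$ with
\begin{equation}\label{eq:root}
P_N\wh\psi_k(\wh\theta_k)=o_p(n^{-1/2}).
\end{equation}
The estimator $\wh\tau$ is the average of $\wh\theta_1-\wh\theta_0$ over the two choices of training half. For both choices we assume the following.
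\begin{itemize}
\item[R4.] The $\nu_j$ are square integrable and $\sup_x|\wh q(x)|=O_p(1)$. Given the training half, each $\wh\nu_j(X,\theta)$ has oscillation $K_n$ at all scales $\delta\ge\delta_n$, where $K_n=O_p(1)$ and $\delta_n=o(n^{-1/2})$.
\end{itemize}

\begin{theorem}[\citealp{tmz}, Theorem 2]\label{th:main}
Assume R1--R4. Suppose that, for both training halves, $\wh A_k-A_k=o_p(1)$ for $k=0,1$, and
\begin{equation}\label{eq:cons}
P(\wh q-q)^2+P\|\wh\mu_1(\cdot,\tau_1)-\mu_1\|^2+\sum_{j=2}^3P\|\wh\mu_j(\cdot,\tau_0)-\mu_j\|^2=o_p(1).
\end{equation}
Then solutions of \eqref{eq:root} exist, and for any choice of them,
\[
n^{1/2}(\wh\tau-\tau)=n^{-1/2}\sum_{i=1}^n\phi\eff(O_i)+o_p(1).
\]
Hence $n^{1/2}(\wh\tau-\tau)\to N\{0,E(\phi\eff^{\otimes2})\}$ in distribution, and $\wh\tau$ is efficient.
\end{theorem}

The proof is in Supplement~\ref{s:main}.

\subsection{Discussion of the conditions}\label{sec:cond}

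Condition R3 holds if $u$ is Lipschitz in $\theta$ with a square integrable constant. This covers means, and smooth $u$ whose derivative has a square integrable bound. It also holds for $u=I(y\le\theta)-\alpha$ when the outcomes have bounded densities, because the oscillation is at most $I(|y-\theta|\le\delta)$. Positivity of $q$ in R1 is what makes $\mu_1$ well defined. If the roots are known to be consistent, $\Theta_k$ may be taken to be a small closed ball, so that R2--R4 are needed only near $\tau_k$.

Condition R4 imposes no convergence rate. Its bound on $\wh q$ holds for any fit with values in $[0,1]$. Its oscillation bound holds for fits that are Lipschitz in $\theta$ with a constant of $L_2$-norm $O_p(1)$. Examples are $\wh E(Y\mid\cdot)-\theta$ and fits frozen at a pilot value of $\theta$, as in \citet{kmu}. The threshold $\delta_n$ leaves room for fits with small jumps.

Some control of the fits in $\theta$ is unavoidable, because \eqref{eq:cons} concerns only $\theta=\tau_k$. Setting the fits to zero at all other values would preserve \eqref{eq:cons} and leave the unaugmented equation, whose root is in general inefficient.

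\section{Discussion}\label{sec:disc}

No rate is needed because $p$ is known: $H$ times any fitted function of $X$ has mean exactly zero, so the fits affect only a variance. The particular form of $m_k$ matters only for efficiency. If $\wh m_k(\cdot,\tau_k)$ has another $L_2$ limit, the proof gives the same expansion with that limit in place of $m_k$. Taking $\wh m_k=0$ and using the full sample gives the expansion of the simple estimator in Theorem~1 of \citet{tmz}.

\section*{Supplement}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proofs of Propositions~\ref{pro:id} and~\ref{pro:model}}\label{s:props}

\begin{proof}[Proof of Proposition~\ref{pro:id}]
In the arms $Z=1$ and $Z=0$, respectively, $D_1a(X,Y)$ equals $Wa(X,Y_1)$ and $0$, while $D_0a(X,Y)$ equals $(W-1)a(X,Y_0)$ and $-a(X,Y_0)$. Apply \eqref{eq:H} and Assumption~\ref{as:2}.
\end{proof}

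\begin{proof}[Proof of Proposition~\ref{pro:model}]
For a law in $\calM$, the right side of \eqref{eq:ineq} minus the left is $\pr(W=1,Y_0\in\cdot\mid X)\ge0$. Conversely, draw $X$ from $Q$, and draw $(W,Y_W)$ from the law of $(T,Y)$ given $(Z=1,X)$. Draw a complier's $Y_0$ from the normalized difference of the two sides of \eqref{eq:ineq}, and a nevertaker's $Y_1$ arbitrarily. Randomizing $Z$ with probability $p$ then produces $Q$. Finally, the law of $O$ is linear in the law of $(X,W,Y_1,Y_0)$, so $\calM$ is convex.
\end{proof}

\subsection{Two lemmas}

\begin{lemma}\label{lem:net}
Let $\theta_*\in\Theta\subset\mathbb R^d$ and $0<\epsilon<1$. Suppose that the nonrandom family $f_\theta(O)$ has oscillation $K$ at all scales $\delta\ge\epsilon N^{-1/2}$. Then
\[
E\sup_{\theta\in\Theta}\frac{\|(P_N-P)(f_\theta-f_{\theta_*})\|}{N^{-1/2}+\|\theta-\theta_*\|}
\le 4K\epsilon+14(3/\epsilon)^dK^{1/2}N^{-1/4}.
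\]
\end{lemma}

\begin{proof}
For $j\ge0$, put $\rho_j=2^jN^{-1/2}$. By comparing volumes, the set $\{\theta\in\Theta:\|\theta-\theta_*\|\le\rho_j\}$ contains an $\epsilon\rho_j$-net $C_j$ of at most $(3/\epsilon)^d$ points. Define
\[
S_j=\sum_{c\in C_j}\bigl\{\|(P_N-P)(f_c-f_{\theta_*})\|+|(P_N-P)\omega_{c,\epsilon\rho_j}|\bigr\}.
\]
Each of the two terms in braces has second moment at most $K\rho_j/N$. Hence
\[
E(S_j)/\rho_j\le2(3/\epsilon)^dK^{1/2}N^{-1/4}\,2^{-j/2}.
\]
Given $\theta$, take the least $j$ with $\|\theta-\theta_*\|\le\rho_j$, and take $c\in C_j$ within $\epsilon\rho_j$ of $\theta$. Then
\[
\|(P_N-P)(f_\theta-f_{\theta_*})\|\le\|(P_N-P)(f_c-f_{\theta_*})\|+(P_N+P)\omega_{c,\epsilon\rho_j}\le S_j+2K\epsilon\rho_j .
\]
Since $N^{-1/2}+\|\theta-\theta_*\|\ge\rho_j/2$, the supremum is at most $4K\epsilon+2\sum_jS_j/\rho_j$. Take expectations and use $\sum_j2^{-j/2}<7/2$.
\end{proof}

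\begin{lemma}\label{lem:inv}
Assume R2--R3. Let $0<r_n\to0$ and $\xi_n=O_p(r_n)$. If $\theta_n\in\Theta_k$ satisfies
$U_k(\theta_n)+\xi_n=o_p(r_n+\|\theta_n-\tau_k\|)$,
then $\theta_n-\tau_k=-A_k\xi_n+o_p(r_n)$.
\end{lemma}

\begin{proof}
There is $c>0$ with $\|U_k(\theta)\|\ge c\|\theta-\tau_k\|$ on $\Theta_k$. Near $\tau_k$ this follows from the invertible derivative. Elsewhere it follows from compactness, since $U_k$ is continuous by R3 and has no other zero. Thus $\{c-o_p(1)\}\|\theta_n-\tau_k\|\le O_p(r_n)$, so $\theta_n-\tau_k=O_p(r_n)$. Now substitute $U_k(\theta_n)=A_k^{-1}(\theta_n-\tau_k)+o_p(r_n)$ into the hypothesis.
\end{proof}

\subsection{Proofs of Proposition~\ref{pro:eif} and Remark~\ref{rem:two}}\label{s:eif}

\begin{proof}[Proof of Proposition~\ref{pro:eif}]
\emph{The span of $\calG$.} For bounded $b$, the mean of $Hb(X)$ is zero throughout $\calM$. Differentiating along a path shows that every score lies in $\calT$.

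Conversely, let $g\in\calT$ be bounded. By \eqref{eq:H}, it has the same conditional mean given $X$ in both arms. Tilting by $1+\gamma g$ therefore preserves $p$ and reweights both sides of \eqref{eq:ineq} with the same normalizing constant. By Proposition~\ref{pro:model}, $g\in\calG$ whenever
\[
\Delta g(x,y):=g(x,0,0,y)-g(x,1,0,y)\ge0 .
\]
The direction $e=T-Zq$, which adds compliers, lies in $\calT$ and has $\Delta e=q$. Thus $e\in\calG$.

Fix $\eta>0$ and a bounded $f(O)$ that vanishes on $\{q<\eta\}$. Put
\begin{equation}\label{eq:g}
g=f-T\,E(Hf\mid X)/q-c,
\end{equation}
where the constant $c$ makes $E(g)=0$. Then $g$ is bounded, and $g\in\calT$ because $E(HT\mid X)=q$. Moreover $|\Delta g|=|\Delta f|\le Mq$ with $M=2\sup|f|/\eta$. Hence $g+Me\in\calG$, and $g$ is in the span of $\calG$.

Now let $h\in L_2(P)$ have mean zero and be orthogonal to $\calG$. With $b(X)=E(hT\mid X)/q$,
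\[
0=E(hg)=E[f\{h-Hb(X)\}].
\]
Since $f$ and $\eta$ are arbitrary and $q>0$, we get $h=Hb(X)$. Therefore $E(h\phi)=E\{b\,E(H\phi\mid X)\}=0$ for all $\phi\in\calT$. The closed span of $\calG$ is thus $\calT$.

\emph{The components of $\phi\eff$ lie in $\calT$.} Proposition~\ref{pro:id} gives $E(\psi_k)=U_k(\tau_k)=0$. Writing $v_z=E\{D_ku(Y,\tau_k)\mid Z=z,X\}$, definition \eqref{eq:m} says that $m_k=(1-p)v_1+pv_0$. Hence
\[
E(H\psi_k\mid X)=\frac{v_1-m_k}{p}+\frac{v_0-m_k}{1-p}=0 .
\]

\emph{The derivative of $\tau$.} Let $g\in\calG$. By Proposition~\ref{pro:id} applied to $P_\gamma$, the equation defining $\tau_k$ under $P_\gamma$ is
\[
U_k(\theta)+\gamma V_k(\theta)=0,\qquad V_k(\theta)=E[gH\{D_ku(Y,\theta)-m_k\}].
\]
Here $V_k$ is Lipschitz by R3, and $V_k(\tau_k)=E(g\psi_k)$. For small $\gamma$ a root exists by Brouwer's theorem, since $\theta\mapsto\theta-A_k\{U_k(\theta)+\gamma V_k(\theta)\}$ maps a small closed ball about $\tau_k$ continuously into itself. By Lemma~\ref{lem:inv}, any root equals $\tau_k-\gamma A_kE(g\psi_k)+o(\gamma)$. The derivative of $\tau_1-\tau_0$ is therefore $E(\phi\eff\,g)$.
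\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:two}]
In \eqref{eq:g}, let $f$ also vanish on $\{T=0,\ \pi(X,Y)<\eta\}$. For $P_\gamma$, inequality \eqref{eq:ineq} reads
\[
\{1-\pi(x,y)\}\{1+\gamma g(x,1,0,y)\}\le1+\gamma g(x,0,0,y).
\]
This holds for all small $|\gamma|$, because $\Delta g=0$ where $\pi<\eta$. As above, a mean-zero $h$ orthogonal to these two-sided scores equals $Hb(X)$ off $B$. It is then orthogonal to $\phi\eff$ if $\phi\eff I_B=0$, which proves sufficiency.

For necessity, let $a(X,Y)\ge0$ be bounded. By Proposition~\ref{pro:id}, the mean of $HI_Ba$ is nonpositive on $\calM$ and zero at $P$. So every two-sided score is orthogonal to $HI_Ba$. By linearity and approximation, this extends to all square integrable functions of that form, which include the components of $\phi\eff I_B$. If $\phi\eff$ is the EIF, it follows that $E(\|\phi\eff\|^2I_B)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{s:main}

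\begin{proof}
Fix $k$ and a training half. We use the conditional Markov inequality twice: a nonnegative variable is $o_p(1)$ if its conditional mean given the training half is $o_p(1)$.

Proposition~\ref{pro:id} gives $P\wh\psi_k(\theta)=U_k(\theta)$ whatever the fits are. Since $U_k(\tau_k)=0$, we have the identity
\begin{equation}\label{eq:dec}
P_N\wh\psi_k(\theta)=U_k(\theta)+P_N\psi_k
+\underbrace{P_N[H\{m_k-\wh m_k(\cdot,\tau_k)\}]}_{J_1}
+\underbrace{(P_N-P)\{\wh\psi_k(\theta)-\wh\psi_k(\tau_k)\}}_{J_2(\theta)} .
\end{equation}

\emph{The term $J_1$.} Evaluate all fits at the true parameters. Consistency of $\wh A_0,\wh A_1$ and \eqref{eq:cons} give $P\|\wh\nu_j-\nu_j\|^2=o_p(1)$. For the products in \eqref{eq:m}, write
$\wh q\,\wh\nu_j-q\nu_j=\wh q(\wh\nu_j-\nu_j)+(\wh q-q)\nu_j$.
The first part has $L_2$-norm $o_p(1)$ by R4. So does the second, on letting $n\to\infty$ and then $M\to\infty$ in
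\[
P\|(\wh q-q)\nu_j\|^2\le M^2P(\wh q-q)^2+(1+\sup|\wh q|)^2\,P\{\|\nu_j\|^2I(\|\nu_j\|>M)\}.
\]
Given the training half, $J_1$ is an average of independent mean-zero terms. The conditional mean of $N\|J_1\|^2$ is therefore $P\|H\{m_k-\wh m_k(\cdot,\tau_k)\}\|^2=o_p(1)$. Hence $J_1=o_p(N^{-1/2})$.

\emph{The term $J_2$.} The function $\wh\psi_k(\theta)$ is a linear combination of the families in R3 and R4, with coefficients that are free of $\theta$ and uniformly $O_p(1)$. Given the training half, it thus has oscillation $K_n'=O_p(1)$ at all scales $\delta\ge\delta_n$. For fixed $\epsilon$ and large $n$ we have $\delta_n\le\epsilon N^{-1/2}$, so Lemma~\ref{lem:net} applies conditionally, with bound $4K_n'\epsilon+o_p(1)$. As $\epsilon$ is arbitrary, $J_2(\theta)=o_p(N^{-1/2}+\|\theta-\tau_k\|)$ uniformly on $\Theta_k$.

\emph{Conclusion.} Identity \eqref{eq:dec} now gives, uniformly on $\Theta_k$,
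\[
P_N\wh\psi_k(\theta)=U_k(\theta)+P_N\psi_k+o_p(N^{-1/2}+\|\theta-\tau_k\|),
\]
where $P_N\psi_k=O_p(N^{-1/2})$. The point $\tau_k-A_kP_N\psi_k$ lies in $\Theta_k$ with probability tending to one and satisfies \eqref{eq:root}, so solutions exist. For any solution, Lemma~\ref{lem:inv} yields $\wh\theta_k-\tau_k=-A_kP_N\psi_k+o_p(N^{-1/2})$. Hence
\[
\wh\theta_1-\wh\theta_0-\tau=P_N\phi\eff+o_p(N^{-1/2}).
\]
Averaging over the two halves, with $N/n\to1/2$, gives the stated expansion. Normality follows from the central limit theorem, and efficiency from Proposition~\ref{pro:eif}.
\end{proof}

\end{document}
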